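# A QUERY COMPLEXITY DICHOTOMY FOR SYSTEMS OF GENERALIZED VARIATIONAL INEQUALITIES IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a single-valued, uniformly continuous operator on a bounded closed convex subset of a uniformly convex and uniformly smooth Banach space. We consider systems of $k$ variational inequalities for $T$, coupled by an arbitrary proper convex lower semi-continuous functional $f$. We count the generalized $f$-projections and values of $f$ needed to reach a given accuracy per component. If $T$ is monotone or has a potential, this number is bounded independently of $k$. In every other case it is at least exponential in $k$ at some fixed accuracy, even for randomized algorithms that know $T$ completely. For continuously differentiable operators on Euclidean space, the number is polynomially bounded in $k$ and $\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy, exactly when $T$ is monotone. For a single inequality with a bounded nonsymmetric linear operator on the unit ball of a Hilbert space, we prove upper and lower bounds that are exponential in the number of sufficiently negative directions of the operator.

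*Mathematics Subject Classification.* 47J20, 47J25, 47H05, 68Q17, 90C60.

*Key words and phrases.* Generalized variational inequalities, generalized $f$-projection, monotone operators, potential operators, query complexity.

## 1. Introduction

Let $B$ be a real, uniformly convex and uniformly smooth Banach space with dual $B^*$ and normalized duality mapping $J:B\to B^*$. Let $K\subset B$ be nonempty, closed and convex. Given $T:K\to B^*$ and a proper convex lower semi-continuous $f:K\to\mathbb R\cup\{+\infty\}$, the generalized variational inequality asks for $x\in\operatorname{dom}f$ with

$$\langle Tx,y-x\rangle+f(y)-f(x)\ge0,\qquad\forall y\in K.\tag{1.1}$$

Wu and Huang [19, 20] extended the generalized projection of Alber [1] to the generalized $f$-projection, through which an iterative method can handle the term $f$. Fan, Liu and Li [7] used it in a Mann type scheme for nonmonotone $T$ with $J-\rho T$ compact. Liu [11] removed the compactness. For single-valued operators, the result is as follows.

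**Theorem L.** (Liu [11], Corollary 3.2) *Let $T$ be continuous, let $f$ be finite and nonnegative, and let the solution set $\Omega$ of (1.1) be nonempty. Suppose that, for some $\rho>0$,*

$$\langle Tx,J^{-1}(Jx-\rho Tx)\rangle\ge0,\qquad\forall x\in K,\tag{1.2}$$

$$\langle Tx,y\rangle+f(y)\le0,\qquad\forall x\in K,\ y\in\Omega.\tag{1.3}$$

*Then a hybrid generalized $f$-projection algorithm converges strongly to a point of $\Omega$.*

No monotonicity is assumed here, but (1.3) ties $T$ to $f$ and to the unknown solutions. One would prefer a hypothesis on the operator alone. *For which $T$ can (1.1) be solved efficiently by generalized $f$-projections, whatever the convex term is?*

To give the problem a size, we take $k$ unknowns $z_1,\dots,z_k\in K$, apply $T$ to each, and let $f(z_1,\dots,z_k)$ couple them. This is (1.1) for the operator $T_kz=(Tz_1,\dots,Tz_k)$ on $K^k$. For bounded $K$ and uniformly continuous $T$, Theorem 3.1 answers the question in this form. If $T$ is monotone or has a potential, a number of queries independent of $k$ suffices for any given accuracy per component. For every other $T$, exponentially many are necessary at some fixed accuracy.

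Theorem 3.2 separates the two tractable cases at high accuracy, for $C^1$ operators on $\mathbb R^d$. Theorem 3.3 needs no product structure. For a bounded nonsymmetric linear operator on a Hilbert ball, it bounds the complexity from both sides by the negative spectrum of the symmetric part.

The closest earlier lower bounds concern an *unknown* mapping. Hirsch, Papadimitriou and Vavasis [9] proved exponential bounds for Brouwer fixed points. Babichenko [2] treated randomized algorithms, and Rubinstein [15] carried the construction over to the Euclidean norm. See also [4] for min-max problems and [3, 18] for stationary points. In the present paper the operator is prescribed and known, and all the hidden information lies in a convex functional.

On the other hand, Ernst and Théra [6] showed that a bounded linear operator on a Hilbert space gives solvable variational inequalities on all bounded closed convex sets only if it is pseudomonotone in the sense of Brezis. Lassonde [10] characterized monotonicity by the solvability of Minty inequalities. These converses concern existence, whereas our lower bounds already hold in finite dimensions, where solutions exist. The form of our classification is modelled on Schaefer's dichotomy for satisfiability [16].

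Our upper bounds adapt classical methods [12, 13, 14, 17]. In the lower bounds, the tube around a hidden path, with the direction reversed in its outer layer, comes from [9, 18]. Nearly orthogonal vertices and the step-by-step revelation of random vectors follow [15] and [3]. The new ingredients are a hard field that is a smooth gradient plus a fixed linear map of rank one, and a way of building it from any operator that is neither monotone nor potential.

## 2. Preliminaries

From now on $K$ is bounded and $T:K\to B^*$ is uniformly continuous. We fix $R,M\ge1$ with $\|x\|\le R$ and $\|Tx\|\le M$ on $K$. The letter $f$ denotes a proper convex lower semi-continuous functional. Put

$$V_2(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2,$$

so that $0\le V_2\le4R^2$ on $K\times K$.

**Definition 1.** ([19]) For $\phi\in B^*$ and $\rho>0$, the generalized $f$-projection $\pi^f_\rho\phi$ is the unique minimizer over $K$ of $\|x\|^2-2\langle\phi,x\rangle+2\rho f(x)$.

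The point $x=\pi_\rho^f\phi$ is characterized by $\langle\phi-Jx,x-y\rangle+\rho f(y)-\rho f(x)\ge0$ for all $y\in K$; see [20]. Hence, for $x\in K$ and $y\in\operatorname{dom}f$, the point $x^+=\pi^f_\rho(Jx-\rho Tx)$ satisfies

$$2\rho\big[\langle Tx,x^+-y\rangle+f(x^+)-f(y)\big]\le V_2(x,y)-V_2(x^+,y)-V_2(x,x^+).\tag{2.1}$$

Moreover, $x^+=x$ exactly when $x$ solves (1.1). In a Hilbert space, $\pi_\rho^f$ is nonexpansive, and the vector $\xi(x)=(x-x^+)/\rho-Tx+Tx^+$ satisfies

$$\langle Tx^+,x^+-y\rangle+f(x^+)-f(y)\le\langle\xi(x),x^+-y\rangle.\tag{2.2}$$

**Definition 2.** The gap of $x\in K$ is

$$\Gamma_f(x)=\sup_{y\in\operatorname{dom}f}\{\langle Tx,x-y\rangle+f(x)-f(y)\}\in[0,\infty].$$

An *algorithm* knows $B$, $K$, $T$ and $\varepsilon$, and may perform arbitrary computations. It learns about $f$ only through adaptive *queries*. A query asks either for $\pi_\rho^f\phi$, with any $\phi$ and $\rho$, or for a value $f(x)$.

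We write $N(T,\varepsilon)$ for the least worst-case number of queries with which a deterministic algorithm outputs a point of gap at most $\varepsilon$ for every $f$. We write $N_r(T,\varepsilon)$ for the same number for randomized algorithms that succeed with probability at least $2/3$ for every $f$. Thus $N_r\le N\le\infty$.

**Definition 3.** The operator $T$ is *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y\in K$. It is *potential* if there is $P:K\to\mathbb R$ with

$$P(y)-P(x)=\int_0^1\langle T(x+t(y-x)),y-x\rangle\,dt,\qquad\forall x,y\in K.$$

Equivalently, the circulation of $T$ around every triangle in $K$ is zero.

We equip $B^k$ with the norm and pairing

$$\|z\|^2=\frac1k\sum_{l=1}^k\|z_l\|^2,\qquad\langle\phi,z\rangle=\frac1k\sum_{l=1}^k\langle\phi_l,z_l\rangle.$$

Then $J$ acts componentwise, and the bounds $R,M$ are valid for $T_k$ on $K^k$. If $T$ is monotone or potential, so is $T_k$.

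**Lemma 2.1.** *The function*

$$\omega(t)=\sup\{\|T_kz-T_ky\|:\ k\ge1,\ z,y\in K^k,\ \|z-y\|\le t\}$$

*tends to $0$ as $t\to0$. For each $\delta>0$ there is $C_\delta>0$ such that $\|z-y\|\le\delta+C_\delta V_2(z,y)$ for all $k$ and all $z,y\in K^k$.*

*Proof.* For each $\delta>0$ there is $C$ with $\|Tx-Ty\|\le\delta+C\|x-y\|$ on $K$. By Minkowski's inequality the same holds for $T_k$, which gives the first assertion.

Every $B^k$ embeds isometrically in $\ell_2(B)$, which is uniformly convex and uniformly smooth by [5] and duality. For bounded sequences in such a space, $V_2(z_n,y_n)\to0$ implies $z_n-y_n\to0$ ([11], Lemma 2.5). So $V_2(z,y)$ is bounded away from zero, uniformly in $k$, when $z,y\in K^k$ and $\|z-y\|\ge\delta$. This gives the second assertion. □

We now describe two model problems. Give $\mathbb R^n$ the inner product $(x,y)=n^{-1}\sum x_iy_i$ and the corresponding norm $|x|$. On $\mathbb R^n\times\mathbb R^2$ put $|(x,a,b)|^2=|x|^2+a^2+b^2$. Gradients refer to these inner products. Let $m\ge1$ be an integer and let $X=[-L,L]^n$, where $L$ is fixed in Lemma 2.2. The models are:

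* **(I)** $Q=X\times[-1,1]\times[-2,2]$, $\;W(x,a,b)=(0,0,a)$, $\;\theta=1$;
* **(II)** $Q=X$, $\;W=0$, $\;\theta=1/m$.

Let $n$ be a positive multiple of $4$, and divide the coordinates into four equal blocks. Consider sequences $u=(u_j)_{-2\le j\le m+3}$ in which $u_j$ has entries $\pm2$ on block $j \bmod 4$ and zeros elsewhere. Any four consecutive $u_j$ are orthonormal.

We call $u$ *separated* if $|(u_i,u_j)|\le1/16$ for $i\ne j$. For $1\le i\le m$, a point $x$, or $(x,a,b)$, is *$i$-quiet* for $u$ if $|(x,u_j)|\le1/8$ for all $j\ge i-1$.

**Lemma 2.2.** *There are absolute constants $L,C_1\ge1$ and $c_1\in(0,1)$ such that, in either model, one can assign to each separated $u$ a function $\Psi_u\in C^1(Q)$ with the following properties.*

(a) *$\Psi_u$ and $\nabla\Psi_u$ are $C_1$-Lipschitz.*

(b) *If separated sequences $u,u'$ agree for $j\le i+1$, and $w\in Q$ is $i$-quiet for both, then $\Psi_u(w)=\Psi_{u'}(w)$.*

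(c) *For every $m$-quiet $w\in Q$ there is $w'\in Q$ with $(Ww+\nabla\Psi_u(w),w-w')\ge2c_1\theta$.*

*Proof.* In this proof $c$ and $C$ denote positive absolute constants.

*Step 1: a curve.* Let $\psi(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $\psi(t)=0$ otherwise. Put

$$\beta_j(s)=\frac{\psi(s-j)}{\big(\sum_{i\in\mathbb Z}\psi(s-i)^2\big)^{1/2}},\qquad p(s)=\tanh(s)\sum_j\beta_j(s)u_j\quad(-1\le s\le m+2).$$

At most four consecutive terms are nonzero. Hence $|p(s)|=|\tanh s|$, and $(p(s),p'(s))$ has the sign of $s$. The curve and its first four derivatives are bounded by $C$ in the maximum norm $\|\cdot\|_\infty$, and therefore in $|\cdot|$. We claim that

$$|p(s)-p(t)|\ge c\min\{1,|s-t|\}.\tag{2.3}$$

Since $(\log\psi)''<0$, the ratio $\beta_{j+1}/\beta_j$ has positive derivative on $(j-1,j+2)$, which is the set where both functions are positive. So $\beta=(\beta_j)$ is an injective immersion of $\mathbb R$ into the unit sphere of $\ell_2(\mathbb Z)$. It commutes with integer shifts, and $\beta(s)\perp\beta(t)$ for $|s-t|\ge4$. By compactness, $\|\beta(s)-\beta(t)\|\ge c\min\{1,|s-t|\}$.

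The difference $p(s)-p(t)$ involves at most eight of the $u_j$. As $u$ is separated, $2|p(s)-p(t)|^2$ is at least

$$\|\tanh(s)\beta(s)-\tanh(t)\beta(t)\|^2=(\tanh s-\tanh t)^2+\tanh s\,\tanh t\,\|\beta(s)-\beta(t)\|^2.$$

If $s,t\ge1$, the last term gives (2.3). Since $\|\beta(s)-\beta(t)\|^2\le2$, the right side is always at least $\frac12(\tanh s-\tanh t)^2$. This gives (2.3) when $\min\{s,t\}\le1$. In particular $|p'|\ge c$.

*Step 2: a tube.* Let $r(x)$ be the distance from $x$ to the curve, and let $\delta\le1/10$ be a sufficiently small absolute constant. Suppose that $r(x)<5\delta$. By (2.3), all $t$ with $|x-p(t)|<5\delta$ lie in an interval of length at most $C\delta$. On this interval the second derivative of $\frac12|x-p(t)|^2$, namely $|p'|^2-(x-p,p'')$, lies between $\frac12|p'|^2$ and $2|p'|^2$. So $x$ has a unique nearest point $p(s(x))$, and $s(x)$ is continuous.

Consider the open set $U=\{x:r(x)<5\delta,\ -1<s(x)<m+2\}$. With $p,p',p''$ evaluated at $s=s(x)$, the implicit function theorem gives on $U$

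$$(x-p,p')=0,\qquad\nabla(r^2)=2(x-p),\qquad\nabla s=\frac{p'}{|p'|^2-(x-p,p'')}.\tag{2.4}$$

Thus $(\nabla s,p')\ge1/2$, and the first two derivatives of $r^2$ and $s$ are bounded by $C$.

If $x$ is $i$-quiet and $t\ge i$, then pairing $p(t)-x$ with the unit vector $\sum_j\beta_j(t)u_j$ yields

$$|x-p(t)|\ge\tanh1-\tfrac14>5\delta.\tag{2.5}$$

*Step 3: the functions.* On $U$ put $q=\frac12(|x|^2-r^2)$ where $s\ge0$, and $q=0$ where $s\le0$. Since $p(0)=0$, the function $q$ is nonnegative and $C^1$, with $\nabla q=p(\max\{s,0\})$. Define

$$Z_-=\{(r,s):0\le r\le\delta,\ s\ge-\tfrac14\},\qquad Z_+=\{(r,s):2\delta\le r\le3\delta,\ s\ge\delta\}.$$

Fix three smooth functions:

* $\chi(r)$ is nonincreasing, equals $1$ for $r\le2\delta$, and equals $0$ for $r\ge3\delta$;
* $\zeta(t)\in[0,1]$ equals $1$ for $t\le0$ and $0$ for $t\ge1$;
* $h(r,s)\in[-1,1]$ equals $\pm1$ on $Z_\pm$ and vanishes if $r\ge4\delta$ or $s\le-1/2$. It is independent of $r$ for $r\le\delta$, and of $s$ for $s\ge1$.

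Put

$$g(x)=\tfrac12|x|^2-\zeta(s-m)\chi(r)q(x),\qquad H(x)=\zeta(s-m)h(r,s).$$

Here and below, terms containing $\chi q$ or $H$ have compact support in $U$ and are extended by zero. Let $\kappa\in(0,1/2]$ be a small absolute constant, to be fixed in Step 5. In model (I) put $A_1=2\kappa H\cos s$, $A_2=H^2\sin s$ and

$$\Psi_u(x,a,b)=g-\kappa H\sin s\cos s+\tfrac12(a-A_1)^2+\tfrac12(b-A_2)^2.$$

In model (II) put

$$\Psi_u(x)=g+\kappa Hs/m.$$

Once $L$ is fixed, (a) follows from Step 2. Property (b) follows from (2.5), because $p|_{[-1,i]}$ involves only the $u_j$ with $j\le i+1$.

*Step 4: where $\nabla g$ is small.* Let $x$ be $m$-quiet. By (2.5), the factor $\zeta(s-m)$ equals $1$ near $x$ if $x\in U$. We claim that

$$|\nabla g(x)|<\delta\ \Longrightarrow\ x\in U,\quad(r,s)\in Z_-\cup Z_+,\quad H(x)\,(\nabla g(x),p')\ge0.\tag{2.6}$$

Suppose first that $x\notin U$, or $r\ge3\delta$, or $s\le0$. Then $\nabla g=x$. If $|x|<\delta$, then $r<\delta$ and $|p(s)|<2\delta$, so $|s|\le1/4$ and $x\in U$. We must therefore have $s\le0$. Thus $(r,s)\in Z_-$, $H=-1$, and $(x,p')=(p,p')\le0$.

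In the remaining case,

$$\nabla g=\lambda_0(x-p)+(1-\chi)p,\qquad\lambda_0=1-q\chi'(r)/r\in[1,C],$$

where $\lambda_0=1$ for $r\le2\delta$. Hence $(\nabla g,p')=(1-\chi)(p,p')$. If $r\le2\delta$, this product is zero and $|\nabla g|=r$, so a small gradient forces $(r,s)\in Z_-$. If $2\delta<r<3\delta$, the product is nonnegative and $|\nabla g|\ge2\delta-s$, so a small gradient forces $(r,s)\in Z_+$. This proves (2.6).

*Step 5: proof of (c).* Define

$$F=\nabla(g-\kappa H\sin s\cos s)+A_1\nabla A_2\ \text{ in (I)},\qquad F=\nabla\Psi_u\ \text{ in (II)}.$$

Let $x$ be $m$-quiet. If $x\notin U$, then $F(x)=x$. On $U$, by (2.4), $F-\nabla g$ is a combination of $x-p$ and $p'$ with coefficients bounded by $C\kappa$. We may therefore fix $\kappa$ so that

$$|F-\nabla g|\le\delta/2,\qquad F(x)=\lambda(x-G),\qquad\tfrac12\le\lambda\le C,\qquad\|G\|_\infty\le C,$$

where $\lambda$ and $G$ depend on $x$. Now fix $L$ so that $G$ and $G\pm p'$ always belong to $X$.

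Where $(r,s)\in Z_\pm$, we have $H=\pm1$ and $\nabla H=0$. Since $2\cos^2s-(\cos^2s-\sin^2s)=1$, in both models

$$F=\nabla g+\kappa\theta H\nabla s$$

at such points. If $|\nabla g(x)|\ge\delta$, then $(F,x-G)=|F|^2/\lambda\ge c$. Otherwise (2.6) applies, and the point $y=G-Hp'\in X$ satisfies

$$(F,x-y)\ge H\,(F,p')\ge\kappa\theta/2.$$

Consequently

$$\max_{y\in X}(F(x),x-y)\ge c\theta.\tag{2.7}$$

This proves (c) in model (II).

In model (I), let $w=(x,a,b)\in Q$ be $m$-quiet and put $\gamma=\max_{w'\in Q}(Ww+\nabla\Psi_u(w),w-w')$. Changing only $a$ to $A_1\in[-1,1]$, or only $b$ to $A_2-a\in[-2,2]$, gives

$$(a-A_1)^2\le\gamma,\qquad(b-A_2+a)^2\le\gamma.$$

So the $x$-component of $\nabla\Psi_u$ differs from $F(x)$ by at most $C\sqrt\gamma$. By (2.7), $c\le\gamma+C\sqrt\gamma$. Hence $\gamma$ is bounded below by an absolute constant. □

Put $\Lambda=32C_1$. The next lemma transfers the models to (1.1).

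**Lemma 2.3.** *There is an absolute constant $c_2\in(0,1)$ with the following property. Let $n$ be a positive multiple of $4$, let $t$ be a positive integer with $t\le c_2e^{c_2n}$, and consider either model with $m=3t$. Let $\iota:Q\to K$ be injective and affine, and let $\alpha>0$. Let $\Phi\in C^1(Q)$ be such that $\Phi+\frac\Lambda2|\cdot|^2$ is concave and $\nabla\Phi$ is $\ell$-Lipschitz. If*

$$\big|\alpha^{-1}\langle T\iota w,\iota w-\iota w'\rangle-(Ww+\nabla\Phi(w),w-w')\big|\le c_1\theta,\qquad\forall w,w'\in Q,\tag{2.8}$$

*then $N_r(T,c_2\alpha\theta^2/\ell)\ge t$.*

*Proof.* For separated $u$ define $f_u(\iota w)=\alpha(\Psi_u-\Phi)(w)$, and put $f_u=+\infty$ off $\iota(Q)$. By Lemma 2.2(a), $f_u$ is convex and lower semi-continuous. Since $\ell\ge\Lambda$, the gradient of $\Psi_u-\Phi$ is $2\ell$-Lipschitz.

We first show that quiet points have a large gap. Let $w$ be $m$-quiet, and take $w'$ from Lemma 2.2(c). Test the gap at $\iota(w+\tau(w'-w))$, where $0<\tau\le1$. With $D=\operatorname{diam}Q$, (2.8) gives

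$$\alpha^{-1}\Gamma_{f_u}(\iota w)\ge\tau c_1\theta-\ell D^2\tau^2.$$

The number $D$ does not depend on $n$. Taking $\tau=c_1\theta/(2\ell D^2)$, we obtain for small $c_2$

$$\Gamma_{f_u}(\iota w)>c_2\alpha\theta^2/\ell.\tag{2.9}$$

Next, we attach to each query a *reference point* $w^0\in Q$ that does not depend on $u$. For a value query at $\iota w$, take $w^0=w$. For a value query outside $\iota(Q)$, whose answer is always $+\infty$, take $w^0=0$. For a projection query $(\phi,\rho)$, let $w^0$ minimize over $Q$ the $\Lambda$-strongly convex function

$$E(w)=\frac{\|\iota w\|^2-2\langle\phi,\iota w\rangle}{2\rho\alpha}-\Phi(w).$$

The answer to this query is $\iota w$, where $w$ is the unique minimizer of $E+\Psi_u$. We have

$$\tfrac\Lambda2|w-w^0|^2\le E(w)-E(w^0)\le C_1|w-w^0|,$$

so $|w-w^0|\le1/16$. Thus every answer is determined by the query and by the values of $\Psi_u$ within distance $1/16$ of its reference point.

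Fix a deterministic algorithm with $t-1$ queries, and regard its output as a $t$-th value query. Call the $i$-th query *harmless* for $u$ if the $x$-component $x^0$ of its reference point satisfies $|(x^0,u_j)|\le1/16$ for all $j\ge3i-1$. In that case all points within $1/16$ of the reference point are $3i$-quiet. By Lemma 2.2(b), among the separated sequences for which the query is harmless, the answer depends only on $(u_j)_{j\le3i+1}$. Extend this rule arbitrarily to all queries and all such initial segments. Running the algorithm with these rules defines an auxiliary run for every $u$, separated or not.

Now choose all signs in $u$ independently and uniformly. In the auxiliary run, the $i$-th query depends only on the $u_j$ with $j\le3i-2$. For fixed $x$ with $|x|\le L$, Hoeffding's inequality gives

$$\Pr\{|(x,u_j)|>1/16\}\le2e^{-n/(2048L^2)}.$$

Therefore, outside an event of probability at most $4(m+6)^2e^{-n/(2048L^2)}$, the sequence $u$ is separated and all $t$ queries of the auxiliary run are harmless. This probability is at most $1/2$ if $c_2$ is small.

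For such $u$, induction shows that the auxiliary run is the true run on $f_u$. Its output either lies outside $\operatorname{dom}f_u$ or satisfies (2.9). So every deterministic algorithm with $t-1$ queries fails for at least half of the finitely many separated $u$. Averaging over the randomness of a randomized algorithm completes the proof. □

**Lemma 2.4.** *Suppose that $T$ is neither monotone nor potential. Let $Q_1$ and $W$ be as in model (I) with $n=1$. Then there are an integer $k_0$, a number $\alpha>0$, an injective affine map $\iota_1:Q_1\to K^{k_0}$ and a quadratic polynomial $\Phi_1$ such that $\Phi_1+\frac\Lambda2|\cdot|^2$ is concave and (2.8) holds for $T_{k_0}$, $\iota_1$ and $\Phi_1$ with $\theta=1$.*

*Proof.* Let $j$ be an affine map from a convex subset of $\mathbb R^d$ into $K$, with linear part $j'$. Define the pull-back $j^*T$ by $j^*T(y)\cdot v=\langle T(jy),j'v\rangle$. Call a $d\times d$ matrix $A$ *attainable* if, on every box, the field $y\mapsto Ay$ is a uniform limit of fields of the form

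$$\text{constant}+\sum_l\lambda_l\,j_l^*T.$$

Here the sum is finite, the $\lambda_l$ are positive rationals, and the $j_l$ are injective affine maps of the box into $K$.

Let $j$ embed a $d$-simplex $\Delta$ affinely in $K$, and put $F=j^*T$. Let $\varphi\ge0$ be smooth and nonzero, with compact support in the interior of $\Delta$. The function

$$F_\varphi(y)=\int\varphi(v)F(v+y)\,dv=\int\varphi(v-y)F(v)\,dv$$

is smooth near $0$. Its derivative $A_\varphi$ at $0$ is the distributional derivative of $F$ tested against $\varphi$. Uniformly on a box, as $\eta\downarrow0$,

$$\int\eta^{-2}\varphi(v)\,\big[\eta F(v+\eta y)\big]\,dv=\eta^{-1}F_\varphi(0)+A_\varphi y+O(\eta).$$

The bracket is the pull-back of $T$ by $y\mapsto j(v+\eta y)$. Approximating the integral by Riemann sums with rational weights shows that $A_\varphi$ is attainable.

Since $T$ is not monotone, there is a segment on which $F$ is not nondecreasing. Then $A_\varphi<0$ for some $\varphi$. By scaling $\varphi$, every negative number is attainable.

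Since $T$ is not potential, some triangle has nonzero circulation, and this triangle is nondegenerate. If every $A_\varphi$ were symmetric, the mollifications of $F$ would have zero circulation around slightly smaller triangles. Passing to the limit would give a contradiction. After scaling $\varphi$ and, if necessary, exchanging the coordinates, we obtain an attainable $2\times2$ matrix $A$ with $A_{21}-A_{12}=1$.

On $Q_1$, use $A$ in the variables $(a,b)$, and use a number $-\Lambda'$ in each of the three variables. The sum of these linear fields is $W$ plus a symmetric map, and the latter is at most $-\Lambda I$ when $\Lambda'$ is large. Hence a positive rational combination of pull-backs is uniformly as close as we wish to $W+\nabla\Phi_1$. Here $\Phi_1$ is quadratic, has the required concavity, and absorbs the constants in its linear part. We make the error at most $c_1/\operatorname{diam}Q_1$.

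By repeating maps, we may assume that there are $k_0$ maps, all with the same weight $\lambda$. Take them as the components of $\iota_1$, and put $\alpha=1/(k_0\lambda)$. □

## 3. Main results

For the upper bounds we use the generalized $f$-projection iteration

$$z_{n+1}=\pi_\rho^f(Jz_n-\rho T_kz_n)\tag{3.1}$$

and the Mann type scheme of [7],

$$y_n=\pi_\rho^f(Jz_n-\rho T_kz_n),\qquad z_{n+1}=(1-\tau)z_n+\tau y_n.\tag{3.2}$$

**Theorem 3.1.** *Let $B$ be uniformly convex and uniformly smooth, let $K\subset B$ be nonempty, bounded, closed and convex, and let $T:K\to B^*$ be uniformly continuous.*

(i) *If $T$ is monotone or potential, then $\sup_kN(T_k,\varepsilon)<\infty$ for every $\varepsilon>0$.*

(ii) *Otherwise there are $\varepsilon_0,c>0$ such that $N_r(T_k,\varepsilon_0)\ge\lfloor ce^{ck}\rfloor$ for every $k$.*

*Proof.* (i) By Lemma 2.1, fix $\tau\in(0,1]$ with $2R\,\omega(2R\tau)\le\varepsilon/4$.

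Suppose first that $T$ is monotone. We argue as for mirror descent [14]. Put $\delta=\tau\varepsilon/(8M)$ and $\rho=1/(4MC_\delta)$, and run (3.1) from any $z_0\in K^k$. For $y\in\operatorname{dom}f$, monotonicity and Lemma 2.1 give

$$\begin{aligned}
\langle T_ky,z_{n+1}-y\rangle&\le\langle T_kz_n,z_{n+1}-y\rangle+2M\|z_{n+1}-z_n\|\\
&\le\langle T_kz_n,z_{n+1}-y\rangle+\frac{\tau\varepsilon}4+\frac{V_2(z_n,z_{n+1})}{2\rho}.
\end{aligned}$$

Let $m\ge8R^2/(\rho\tau\varepsilon)$, and let $\bar z$ be the average of $z_1,\dots,z_m$. Combining the last inequality with (2.1) and summing, we get

$$\langle T_ky,\bar z-y\rangle+f(\bar z)-f(y)\le\tau\varepsilon/2,\qquad\forall y\in\operatorname{dom}f.$$

Replace $y$ by $\bar z+\tau(y-\bar z)$, use the convexity of $f$, and divide by $\tau$. This gives $\Gamma_f(\bar z)\le\varepsilon/2+2R\,\omega(2R\tau)\le\varepsilon$. The number $m$ does not depend on $k$.

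Suppose next that $T$ is potential, and let $P_k$ be a potential of $T_k$. We run (3.2) with $\rho=4R^2/\varepsilon$, so that it acts as a conditional gradient method [13]. Start at $z_0=\pi_1^f0$. Then $f(z_0)\le\inf f+R^2/2$, so $E=P_k+f$ satisfies $E(z_0)-\inf E\le2MR+R^2/2$. The number

$$\gamma_n=\langle T_kz_n,z_n-y_n\rangle+f(z_n)-f(y_n)$$

can be computed with three queries. By (2.1), $\Gamma_f(z_n)\le\gamma_n+\varepsilon/2$, so we stop when $\gamma_n\le\varepsilon/2$. Until then,

$$E(z_{n+1})\le E(z_n)-\tau\gamma_n+2R\tau\,\omega(2R\tau)\le E(z_n)-\tau\varepsilon/4.$$

The method therefore stops after at most

$$1+(8MR+2R^2)/(\tau\varepsilon)\tag{3.3}$$

steps.

(ii) Take $k_0,\alpha,\iota_1,\Phi_1$ from Lemma 2.4. For $k\ge4k_0$ put $n=4\lfloor k/(4k_0)\rfloor$. In model (I) define

$$\iota(x,a,b)=\big(\iota_1(x_1,a,b),\dots,\iota_1(x_n,a,b),v,\dots,v\big)\in K^k,$$

$$\Phi(x,a,b)=\frac1n\sum_{i=1}^n\Phi_1(x_i,a,b),$$

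where a fixed point $v\in K$ fills the remaining components. We have $|(x,a,b)|^2=n^{-1}\sum_i|(x_i,a,b)|^2$. Hence $\Phi+\frac\Lambda2|\cdot|^2$ is concave, and $\nabla\Phi$ has a Lipschitz constant $\ell$ independent of $n$.

Averaging over $i$ shows that (2.8) holds for $T_k$, with $\alpha$ replaced by $\alpha k_0n/k\ge\alpha/2$. By Lemma 2.3,

$$N_r\big(T_k,c_2\alpha/(2\ell)\big)\ge\lfloor c_2e^{c_2n}\rfloor.$$

Since $n\ge k/(2k_0)$, this proves (ii) for $k\ge4k_0$. For the remaining $k$ the bound is zero when $c$ is small. □

The two tractable classes behave differently at high accuracy.

**Theorem 3.2.** *Let $K$ be a nonempty compact convex subset of the Euclidean space $\mathbb R^d$, and let $T$ be of class $C^1$ on a neighborhood of $K$. There are $c,C>0$, depending only on $T$ and $K$, such that the following hold for all $k\ge1$ and $0<\varepsilon\le1$.*

(i) *If $T$ is monotone on $K$, then $N(T_k,\varepsilon)\le Ck\log(2/\varepsilon)$.*

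(ii) *If $T$ is potential but not monotone on $K$, then*

$$\lfloor c\min\{\varepsilon^{-1/2},e^{ck}\}\rfloor\le N_r(T_k,\varepsilon)\le N(T_k,\varepsilon)\le C\varepsilon^{-2}.$$

(iii) *If $T$ is neither, and $\varepsilon\le c$, then*

$$\lfloor ce^{ck}\rfloor\le N_r(T_k,\varepsilon)\le N(T_k,\varepsilon)\le(C/\varepsilon)^{dk}.$$

*In particular, the complexity is bounded by a polynomial in $k$ and $\log(1/\varepsilon)$ if and only if $T$ is monotone on $K$.*

*Proof.* Let $\ell_0\ge1$ be a Lipschitz constant of $T$ on $K$, and hence of $T_k$. Take $\rho=1/(2\ell_0)$. By Brouwer's theorem, the map $z\mapsto z^+$ has a fixed point $z^*$, which solves the inequality. By (2.2), $\Gamma_f(z^+)\le2R\|\xi(z)\|$. So it suffices to find $z$ with $\|\xi(z)\|\le\varepsilon/(2R)$.

(i) We use central cuts, as in [12]. Write $\xi=\xi(z)$. Then

$$\|\xi\|\le3\ell_0\|z-z^+\|,\qquad\langle\xi,z-z^+\rangle\ge\ell_0\|z-z^+\|^2.$$

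Monotonicity and (2.2) with $y=z^*$ give $\langle\xi,z^+-z^*\rangle\ge0$. Hence $\langle\xi,z-z^*\rangle\ge\|\xi\|^2/(9\ell_0)$. If $\|\xi\|>\varepsilon/(2R)$, the half-space $\{y:\langle\xi,y-z\rangle\le0\}$ therefore contains $z^*+\mu(K^k-z^*)$, where $\mu=\varepsilon/(36\ell_0R^2)$.

Start from $K^k$. At each step let $z$ be the centroid of the current set, and intersect that set with this half-space. By Grünbaum's theorem [8], each cut multiplies the volume, taken in the affine hull of $K^k$, by at most $1-1/e$. The volume stays at least $\mu^{dk}$ times that of $K^k$. This proves (i).

(ii) The upper bound is (3.3), since $\tau$ can be taken proportional to $\varepsilon$.

As $T$ is $C^1$ and not monotone, there are $\alpha>0$ and a segment $\{v_0+sv:|s|\le L\}\subset K$ on which $F(s)=\langle T(v_0+sv),v\rangle$ satisfies $F'\le-\alpha\Lambda$. For $k\ge4$ put $n=4\lfloor k/4\rfloor$. In model (II) define

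$$\iota x=(v_0+x_1v,\dots,v_0+x_nv,v_0,\dots,v_0),\qquad\Phi(x)=\frac1{\alpha n}\sum_{i=1}^n\int_0^{x_i}F(s)\,ds.$$

The left side of (2.8) vanishes when $\alpha$ is replaced there by $\alpha n/k$. Lemma 2.3, with $\theta=1/(3t)$, gives $N_r(T_k,c'/t^2)\ge t$ for all positive integers $t\le c_2e^{c_2n}$. Here $c'>0$ does not depend on $k$ or $t$. The lower bound follows.

(iii) The lower bound is Theorem 3.1(ii). The map $\xi$ is Lipschitz, uniformly in $k$ and $f$, and $\xi(z^*)=0$. So it suffices to evaluate $\xi$ on a net of $K^k$ with mesh proportional to $\varepsilon$. There is such a net with at most $(C/\varepsilon)^{dk}$ points.

For the last assertion, take $\varepsilon=e^{-k}$ in (ii) and (iii). □

We turn to a single inequality. For a bounded linear operator $T$ on a Hilbert space, let $\nu(\eta)$ be the supremum of the dimensions of the finite-dimensional subspaces on which $\langle Tx,x\rangle\le-\eta\|x\|^2$. For a matrix, this is the number of eigenvalues of $(T+T^*)/2$ that are at most $-\eta$. Symmetric operators are potential, so by (3.3) only the nonsymmetric case remains.

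**Theorem 3.3.** *Let $K$ be the closed unit ball of a real Hilbert space. Let $T$ be linear, with $\|T\|\le1$ and $\sigma=\|T-T^*\|>0$. There are absolute constants $c,C>0$ such that, for $0<\eta\le1$,*

$$N_r(T,c\sigma^2\eta)\ge\lfloor ce^{c\nu(\eta)}\rfloor,\qquad N(T,32\eta)\le C\eta^{-3}(3/\eta^2)^{\nu(\eta)}.$$

*When $\nu(\eta)=\infty$, the first inequality means that no finite number of queries suffices.*

*Proof.* We first prove the lower bound. Choose unit vectors $e_1,e_2$ with

$$\tau=\langle Te_1,e_2\rangle-\langle Te_2,e_1\rangle\in[\sigma/2,2].$$

Let $n$ be a positive multiple of $4$ with $2n+8\le\nu(\eta)$. If there is no such $n$, the bound is zero for small $c$. Take a subspace $E$ of dimension $2n+8$ on which $\langle Tx,x\rangle\le-\eta\|x\|^2$. On $E$ the formula

$$[x,y]=-\frac{\langle Tx,y\rangle+\langle Ty,x\rangle}{2\eta}$$

defines an inner product, and $\|x\|^2\le[x,x]$.

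Call $x$ and $y$ *$T$-orthogonal* if $\langle Tx,y\rangle=\langle Ty,x\rangle=0$. Choose $v_1,v_2\in E$ with $[v_i,v_i]=1$ that are $T$-orthogonal to each other and to $e_1,e_2$. The vectors of $E$ that are $T$-orthogonal to $e_1,e_2,v_1,v_2$ form a space of dimension at least $2n$. This space has an $n$-dimensional subspace on which the alternating form $\langle Tx,y\rangle-\langle Ty,x\rangle$ vanishes. Let $Y$ map $\mathbb R^n$ linearly onto that subspace, with $[Yx,Yx]=|x|^2$.

Put $\lambda=(\Lambda+1+2/\tau)^{1/2}$ and

$$\iota_0(x,a,b)=\sqrt{\eta/\tau}\,(ae_1+be_2)+\lambda(Yx+av_1+bv_2).$$

For $w=(x,a,b)$ and $w'=(x',a',b')$ we obtain

$$\eta^{-1}\langle T\iota_0w,\iota_0w'\rangle-(Ww,w')=\tau^{-1}\langle T(ae_1+be_2),a'e_1+b'e_2\rangle-ab'-\lambda^2(w,w').$$

By the definition of $\tau$, the right side is symmetric in $w$ and $w'$. So it equals $(\nabla\Phi(w),w')$ for a quadratic form $\Phi$, whose Hessian lies between $-(C/\tau)I$ and $-\Lambda I$. Also $\langle T\iota_0w,\iota_0w\rangle<0$ for $w\ne0$, so $\iota_0$ is injective.

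On the box $Q$ of model (I) we have $\|\iota_0w\|\le C_0/\sqrt\tau$, with $C_0$ absolute. Hence $\iota=\sqrt\tau\,\iota_0/C_0$ maps $Q$ into $K$, and the left side of (2.8) vanishes for $\alpha=\tau\eta/C_0^2$. Lemma 2.3, with $\ell=C/\tau$, gives

$$N_r(T,c\sigma^2\eta)\ge\lfloor c_2e^{c_2n}\rfloor.$$

Taking $n$ as large as possible proves the lower bound.

Next, we prove the upper bound by a search over the negative directions, as in [17]. Assume that $\nu(\eta)<\infty$. Let $S=(T+T^*)/2$ and $D=-S\,\mathbf 1_{(-\infty,-\eta]}(S)$. Then $\|D\|\le1$ and $\operatorname{rank}D\le\nu(\eta)$. The operator $T'=T+D+2\eta I$ is $\eta$-strongly monotone, and $\|T'\|\le4$.

For $\rho=\eta/16$ and any vector $v$, the map $z\mapsto\pi^f_\rho(z-\rho(T'z-v))$ is a contraction of $K$ with constant $(1-\eta^2/16)^{1/2}$. Its fixed point $z(v)$ solves (1.1) for the operator $T'-v$, and can be found to within $\eta$ by $O(\eta^{-3})$ queries. Strong monotonicity gives $\|z(v)-z(v')\|\le\|v-v'\|/\eta$.

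By Brouwer's theorem, $v\mapsto Dz(v)$ has a fixed point $v^*$ in the unit ball of the range of $D$. Then $z^*=z(v^*)$ solves (1.1) for $T+2\eta I$, so

$$z^*=\pi_1^f(z^*-Tz^*-2\eta z^*).$$

Take an $\eta^2$-net of that ball with at most $(3/\eta^2)^{\nu(\eta)}$ points. For each $v$ in the net, compute $z\in K$ within $\eta$ of $z(v)$, and then $z^+=\pi_1^f(z-Tz)$. For a net point within $\eta^2$ of $v^*$ we have $\|z-z^*\|\le2\eta$, and hence $\|z^+-z^*\|\le6\eta$. Output the point $z^+$ for which $\|z-z^+\|$ is least. By (2.2),

$$\Gamma_f(z^+)\le4\|z-z^+\|\le32\eta.\qquad□$$

**Corollary 3.4.** *Let $\mathcal T$ be a class of operators, each satisfying the assumptions of Theorem 3.1, that is closed under products $(T\times T')(x,x')=(Tx,T'x')$. Suppose that $\log(1+N_r(T_k,\varepsilon))=o(k)$ for every $T\in\mathcal T$ and every $\varepsilon>0$. Then either all members of $\mathcal T$ are monotone, or all are potential.*

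*Proof.* If $T$ is not monotone and $T'$ is not potential, then $T\times T'$, on the $\ell_2$-sum of the two spaces, is neither. Apply Theorem 3.1(ii). □

*Remark 1.* Compactness of $J-\rho T$ and condition (1.2), which are the structural conditions in [7, 11] that involve only $T$, do not prevent exponential complexity. On the unit disc of $\mathbb R^2$ let $Tx=(2+\sin10x_1)\,x$. Every $T_k$ satisfies both conditions with $\rho=1/3$. The derivative of $T$ along the first axis at $(\pi/10,0)$ is $2-\pi<0$, and the curl of $T$ is $10x_2\cos10x_1$. So Theorem 3.1(ii) applies.

*Remark 2.* On the unit ball of $\mathbb R^d$, the operator $-\frac12I$ needs only $O(\varepsilon^{-2})$ queries, uniformly in $d$. Add a skew-symmetric matrix of rank two and of any fixed norm in $(0,\frac12]$. By Theorem 3.3, exponentially many queries in $d$ are then necessary, at an accuracy independent of $d$.

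*Remark 3.* The functionals in our lower bounds are strongly convex with Lipschitz gradient on a known finite-dimensional parallelotope, and equal $+\infty$ outside it. The constants in Theorems 3.1 and 3.2 depend on the operator. We have not treated set-valued operators, or the narrower problem in which $f$ must be the indicator function of a convex set.
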